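# A SHARP SUBMODULARITY THRESHOLD FOR RESTRICTED-SUPPORT WASSERSTEIN BARYCENTERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rank fusion by Wasserstein barycenters retrieves documents by greedily growing the support of a barycenter. The resulting set function depends on a transport regularizer $\lambda$, a barycenter regularizer $\tau$, and a cost matrix of oscillation $\delta$. It is not submodular in general, and the known lower bound on its submodularity ratio is $\exp(-2\delta/(\lambda+\tau))$. We ask whether a finite amount of regularization makes it exactly submodular, however large the corpus. For $\lambda>0$, we show that this holds for all instances if and only if $\lambda\sinh^2(\delta/(2\lambda))\le\lambda+\tau$. We then determine the worst-case submodularity ratio for all parameters. It lies within a factor of 8 of $(1+\theta)^{\lambda/(2\lambda+\tau)}e^{-\theta}$, where $\theta=\delta/(2\lambda+\tau)$, and it equals $e^{-\delta/\tau}$ when $\lambda=0$.

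## 1 INTRODUCTION

Optimal transport (OT) is often used to select a small set of representatives for a distribution. With one target distribution, several such objectives are submodular, which justifies greedy selection (Gurumoorthy et al., 2021; Kawano et al., 2021; Chanda et al., 2026). Rank fusion has several targets, one for each base ranker. Anonymous (2026) therefore scores a set of documents by the best doubly regularized Wasserstein barycenter that it supports. This is the restricted-support Wasserstein barycenter (RSWB) objective.

**Limitations of prior work and the challenge** Anonymous (2026) proves that the unregularized objective is submodular on the line, and gives a planar counterexample that survives weak regularization. For general costs, their Theorem 5 bounds the submodularity ratio below by $\exp(-2\delta/(\lambda+\tau))$. This bound never reaches 1 for $\delta>0$, yet none of their sampled ratios falls below 1. It also depends on the two regularizers only through their sum.

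The difficulty comes from having several rankers. A single transport cost has exchange properties that make support points substitutes for one another (Léger et al., 2025), but sums need not preserve such properties. Two documents can become complements when each corrects an imbalance that the other creates.

### 1.1 OUR CONTRIBUTIONS

**An exact threshold for submodularity** We find the largest cost oscillation for which every RSWB objective is submodular. It is independent of the corpus size, the embedding dimension and the number of rankers. Two rankers suffice to break submodularity just above it.

**The worst-case submodularity ratio** We determine the ratio up to an absolute constant for all $(\lambda,\tau,\delta)$. The correct exponent is $\delta/(2\lambda+\tau)$, which is two to four times smaller than the earlier one.

**Separating the two regularizers** Transport regularization alone suffices once $\lambda\ge0.568\,\delta$. Barycenter regularization alone never suffices. As $\lambda\to0$, the required $\tau$ grows like $\lambda e^{\delta/\lambda}/4$.

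## 2 PRELIMINARIES

**Notations** The corpus is $D=[N]$, and $\Delta_S$ is the set of probability vectors supported in $S\subseteq D$. We fix a query and omit it. An *instance* consists of a cost matrix $C\in\mathbb R_{\ge0}^{N\times N}$, ranker distributions $\mu_1,\dots,\mu_B\in\Delta_D$, and positive weights $\beta_r$ summing to 1. Its *oscillation* is $\max C-\min C$. Throughout, $\lambda,\tau\ge0$, $\lambda+\tau>0$ and $\delta>0$. We write $\mathrm{Ent}$ for Shannon entropy, $Pg$ for the mean of $g$ under $P$, and $\ln_+=\max\{\ln,0\}$.

**Definition 1** (RSWB set function; Anonymous, 2026). For nonempty $S\subseteq D$,

$$F(S):=-\min_{\nu\in\Delta_S}\Big\{\sum_{r=1}^B\beta_r\mathcal W(\nu,\mu_r)-\tau\,\mathrm{Ent}(\nu)\Big\},$$

where $\mathcal W(\nu,\mu)$ is the minimum of $\sum_{z,y}\pi[z,y]\,(C[z,y]+\lambda\ln\pi[z,y]-\lambda)$ over couplings $\pi$ with row sums $\nu$ and column sums $\mu$.

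**Definition 2** (Submodularity and submodularity ratio). Write $L+j=L\cup\{j\}$ and $F(j\mid L)=F(L+j)-F(L)$. We call $F$ *submodular* if $F(j\mid L)\ge F(j\mid L')$ whenever $\emptyset\ne L\subseteq L'$ and $j\notin L'$. The *submodularity ratio* $\gamma(F)$ (Das et al., 2011) is the largest $\gamma\le1$ such that

$$\sum_{j\in A}F(j\mid L)\ge\gamma\,\big(F(L\cup A)-F(L)\big)\tag{1}$$

for all disjoint nonempty $L,A$. We let $\gamma^*(\lambda,\tau,\delta)$ be the infimum of $\gamma(F)$ over all instances of oscillation at most $\delta$.

We exclude the empty set because it supports no barycenter. Note that $\gamma(F)=1$ exactly when $F$ is submodular.

## 3 PROPOSED APPROACH

**Our goal** We seek the parameters for which $\gamma^*=1$, and the size of $\gamma^*$ elsewhere.

**Overview** The analysis has three steps, all proved in Appendix C.

(1) We use duality to write $e^{F/(\lambda+\tau)}$ as a minimum of additive set functions.

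(2) We give each item a continuous weight and determine when the mixed second derivatives in these weights must be nonpositive. This yields the threshold.

(3) We split an optimal solution on $L\cup A$ into one solution on each $L+j$. Bounding the cost of restoring their marginals yields the ratio.

### 3.1 THE THRESHOLD FOR EXACT SUBMODULARITY

For $\lambda>0$, define

$$\delta^*(\lambda,\tau):=2\lambda\operatorname{arsinh}\sqrt{1+\tau/\lambda}.$$

Thus $\delta\le\delta^*$ means $\lambda\sinh^2(\delta/(2\lambda))\le\lambda+\tau$. In particular, $\delta^*(\lambda,0)=2\ln(1+\sqrt2)\,\lambda\approx1.763\,\lambda$.

**Theorem 3** (Sharp threshold). Let $\lambda>0$.

(1) Every instance of oscillation at most $\delta^*$ has a submodular $F$.

(2) For every $\delta>\delta^*$, some instance of oscillation $\delta$ with two equally weighted rankers has a non-submodular $F$.

(3) If $\delta\ge\delta^*+3\lambda$, the costs in (2) can be taken to be Euclidean distances between points on a circle.

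The rankers in (2) and (3) can be taken to have full support.

The counterexample has two clusters on which the rankers agree, and two extra documents on which they disagree in opposite ways. Adding one extra document forces mass to travel between the clusters. Adding both restores the balance.

### 3.2 THE SUBMODULARITY RATIO BEYOND THE THRESHOLD

Define

$$\theta:=\frac{\delta}{2\lambda+\tau},\qquad\kappa:=\frac{\lambda}{2\lambda+\tau},\qquad\Gamma:=(1+\theta)^{\kappa}e^{-\theta}.$$

**Theorem 4** (Worst-case submodularity ratio). For all $\lambda,\tau,\delta$,

$$\max\Big\{\frac{\Gamma}{8},\ e^{-\delta/(\lambda+\tau)}\Big\}\ \le\ \gamma^*(\lambda,\tau,\delta)\ \le\ 8\,\Gamma.$$

Moreover, $\gamma^*(0,\tau,\delta)=e^{-\delta/\tau}$.

The following informal calculation explains why $\lambda$ is counted twice. Give one new document an $\epsilon$ fraction of the mass it would receive in the joint solution. Per unit of mass, this earns an entropy bonus of $(\lambda+\tau)\ln(1/\epsilon)$. The resulting imbalance must then be transported away. That flow is also small, so it earns a second bonus and costs about $\delta-\lambda\ln(1/\epsilon)$. Bonus and cost agree at $\epsilon=e^{-\theta}$.

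## 4 CONSEQUENCES FOR RANK FUSION

**Greedy maximization** Our bounds strengthen the greedy guarantee of Anonymous (2026, Proposition 24).

**Corollary 5** (Greedy guarantee). Let $F_k^*=\max_{|S|=k}F(S)$, and let $S_1,\dots,S_k$ be the greedy sequence on an instance of oscillation at most $\delta$. Then

$$F_k^*-F(S_k)\le(1-\gamma/k)^{k-1}\big(F_k^*-F(S_1)\big),$$

where $\gamma=1$ if $\lambda>0$ and $\delta\le\delta^*$, and $\gamma=\max\{\Gamma/8,e^{-\delta/(\lambda+\tau)}\}$ otherwise.

Below the threshold, a marginal gain computed at a nonempty support also bounds all later gains of the same item. This is the property on which lazy greedy evaluation relies.

**Comparison with the earlier bound** Euclidean distances between unit-norm embeddings have oscillation at most 2. Table 1 evaluates the bounds at $\delta=2$ for the six settings in Table 14 of Anonymous (2026). In the last two settings, the submodularity they observed holds for every such corpus and every query.

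| $\lambda$ | $\tau$ | Earlier bound | Our bound |
|---|---|---|---|
| 0.100 | 0.001 | $6.3\times10^{-18}$ | $1.9\times10^{-5}$ |
| 0.100 | 0.167 | $3.1\times10^{-7}$ | $8.9\times10^{-4}$ |
| 0.464 | 0.001 | $1.8\times10^{-4}$ | 0.025 |
| 0.464 | 0.167 | $1.7\times10^{-3}$ | 0.042 |
| 2.154 | 0.001 | 0.15 | **1** |
| 2.154 | 0.167 | 0.17 | **1** |

Table 1: Guaranteed submodularity ratio at $\delta=2$, rounded down.

## 5 CONCLUSION

Entropic regularization makes barycenter support selection exactly submodular at an explicit finite strength. With weaker regularization, the worst-case ratio decays with exponent $\delta/(2\lambda+\tau)$. In both results, regularizing the transport plans is more effective than regularizing the barycenter.

# APPENDIX

## A LIMITATIONS AND FUTURE DIRECTIONS

Our results are sharp over general costs and supports of unrestricted size. For Euclidean distances, Theorem 3 locates the threshold only within $[\delta^*,\delta^*+3\lambda]$. The instances for the upper bound in Theorem 4 are not metric, and their number of rankers grows with $\theta$ (and without bound for the exact value at $\lambda=0$). Better bounds may therefore hold for a fixed geometry, retrieval budget or number of rankers. In particular, we do not explain the submodularity observed empirically in the first four settings of Table 1.

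## B RELATED WORKS

**Submodularity in optimal transport** The closest results are Theorem 5 and Corollary 21 of Anonymous (2026), described in Section 1. Gurumoorthy et al. (2021), Kawano et al. (2021) and Chanda et al. (2026) treat one target distribution. Manupriya et al. (2024) prove weak submodularity for selecting entries of a sparse plan. Léger et al. (2025) derive comparison principles for a single transport term from exchangeability, a relative of M-convexity (Murota, 2003).

**Sparse barycenters** Borgwardt et al. (2019) study the complexity of finding sparse barycenters, and Cheng et al. (2026) approximate their unregularized cost through clustering. Our question concerns the structure of the regularized set function.

**Techniques** Lemma 6 is the finite form of Chizat (2023, Proposition 2.6), whose outer parameter is our $\lambda+\tau$. He also computes the Hessian in the dual variables. Testing a quadratic form against absolute values is the criterion of Beurling et al. (1958). Lemma 7 is a cross-ratio estimate in the style of Birkhoff (1957). The routing of random pairs in Lemma 9 is inspired by multicommodity flow arguments for Markov chains (Sinclair, 1992).

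## C PROOFS OF ALL TECHNICAL RESULTS

Unless stated otherwise, $\lambda>0$ and the oscillation is at most $\delta$. Put

$$a=\lambda+\tau,\qquad\alpha=\lambda/a\in(0,1],\qquad x=\delta/\lambda,\qquad Y_r=\operatorname{supp}\mu_r.$$

### C.1 THE DUAL REPRESENTATION

Consider nonnegative matrices $\pi=(\pi_r)_{r\in[B]}$ with common row sums $\nu$, where $\pi_r$ has columns indexed by $Y_r$. For a set $T$ of rows, define the convex function

$$\Phi_T(\pi)=\sum_{z\in T}\Big\{\sum_r\beta_r\sum_{y\in Y_r}\pi_r[z,y]\big(C[z,y]+\lambda\ln\pi_r[z,y]-\lambda\big)+\tau\nu_z\ln\nu_z\Big\}.$$

Then $-F(S)$ is the minimum of $\Phi_S$ over such families with row set $S$ and column sums $\mu_r$.

Let $\mathcal V$ be the space of tuples $f=(f_r)$ with $f_r\in\mathbb R^{Y_r}$ and $\mu_rf_r=0$. Define

$$h_z(f)=\alpha\sum_r\beta_r\ln\sum_{y\in Y_r}\mu_r[y]e^{f_r[y]-C[z,y]/\lambda},\qquad Z(S)=\min_{f\in\mathcal V}\sum_{z\in S}e^{h_z(f)}.$$

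Each $h_z$ is convex and coercive on $\mathcal V$, so the minimum exists. Given $f$, let $P_{r,z}$ be the probability vector on $Y_r$ proportional to $\mu_r[y]e^{f_r[y]-C[z,y]/\lambda}$. The oscillation bound gives

$$|h_z(f)-h_{z'}(f)|\le\delta/a,\qquad P_{r,z}[y]\,P_{r,z'}[y']\le e^{2x}P_{r,z}[y']\,P_{r,z'}[y].\tag{2}$$

**Lemma 6** (Dual representation). We have $F(S)=c_0+a\ln Z(S)$, where $c_0=\lambda\sum_r\beta_r(1+\mathrm{Ent}(\mu_r))$. If $f$ attains $Z(S)$, then $\nu_z=e^{h_z(f)}/Z(S)$ and $\pi_r[z,y]=\nu_zP_{r,z}[y]$ are optimal.

*Proof.* For feasible $\pi$ and any $f\in\mathcal V$, expanding the logarithms gives

$$\Phi_S(\pi)+c_0=a\sum_{z\in S}\nu_z\big(\ln\nu_z-h_z(f)\big)+\lambda\sum_r\beta_r\sum_{z\in S}\nu_z\,\mathrm{KL}\big(\pi_r[z,\cdot]/\nu_z\,\|\,P_{r,z}\big).$$

The right side is at least $-a\ln\sum_{z\in S}e^{h_z(f)}$, with equality for the stated $\nu$ and $\pi$. It remains to check that this $\pi$ is feasible. At a minimizing $f$, the probability vector $\sum_z\nu_zP_{r,z}$ annihilates every function of $\mu_r$-mean zero, so it equals $\mu_r$. □

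### C.2 ANALYSIS OF THE THRESHOLD

**Lemma 7** (Simultaneous centering). Let $\rho=\tanh(x/2)$. Fix $f$ and $r$, and write $P_z=P_{r,z}$. For every $g\in\mathbb R^{Y_r}$, there is $s\in\mathbb R$ such that

$$|P_z(g-s)|\le\rho\,P_z|g-s|\qquad\text{for all }z.$$

*Proof.* Constant $g$ is immediate. Otherwise, for $\min g<s<\max g$, set

$$R_z(s)=\ln\frac{P_z(g-s)_+}{P_z(g-s)_-}.$$

Multiply the second inequality of (2) by $(g[y]-s)_+(g[y']-s)_-$ and sum over $y,y'$. This gives $R_z(s)-R_{z'}(s)\le2x$.

The continuous function $\max_zR_z+\min_zR_z$ tends to $+\infty$ at the left end of the interval and to $-\infty$ at the right end. At one of its zeros, $|R_z(s)|\le x$ for every $z$. Finally, $P_z(g-s)/P_z|g-s|=\tanh(R_z(s)/2)$. □

***Proof of Theorem 3(1).*** The hypothesis is $\alpha\sinh^2(x/2)\le1$, or equivalently

$$\alpha\rho^2\le1-\rho^2.\tag{3}$$

Fix $L\ne\emptyset$ and distinct $i,j\notin L$, and let $S=L+i+j$. It suffices to prove $F(S)+F(L)\le F(L+i)+F(L+j)$.

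**A continuous extension.** For $b\in\mathbb R^S$, define

$$J(b,f)=\ln\sum_{z\in S}e^{b_z+h_z(f)},\qquad\Psi(b)=\min_{f\in\mathcal V}J(b,f).$$

Let $\nu_z\propto e^{b_z+h_z(f)}$. For a tuple $g=(g_r)$, write $\bar g_z=\sum_r\beta_rP_{r,z}g_r$. The second derivative of $J$ in direction $(c,g)$ is

$$H(c,g)=\operatorname{Var}_\nu(c+\alpha\bar g)+\alpha\sum_r\beta_r\sum_z\nu_z\operatorname{Var}_{P_{r,z}}(g_r).$$

Since $H(0,\cdot)$ is positive definite on $\mathcal V$, the implicit function theorem shows that $\Psi$ is smooth. Its Hessian is the Schur complement

$$c^\top\nabla^2\Psi(b)\,c=\min_gH(c,g),\tag{4}$$

with $H$ evaluated at the minimizing $f$. Adding a constant to any $g_r$ leaves $H$ unchanged, so the minimum may be taken over all tuples $g$.

**The sign of the mixed derivative.** Let $c_i=1/\nu_i$, $c_j=-1/\nu_j$, and $c_z=0$ otherwise. Choose a minimizer $g$ in (4). By Lemma 7, we may shift each $g_r$ so that $|P_{r,z}g_r|\le\rho P_{r,z}|g_r|$ for all $z$. Set $g'_r=-\rho|g_r|$. Then

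$$|c_z|\,\bar g'_z\le c_z\,\bar g_z\qquad\text{for all }z.\tag{5}$$

For $P=P_{r,z}$, we also have

$$\begin{aligned}\operatorname{Var}_P(g_r)-\operatorname{Var}_P(g'_r)&=(1-\rho^2)Pg_r^2+\rho^2(P|g_r|)^2-(Pg_r)^2\\&\ge(1-\rho^2)(P|g_r|)^2\ \ge\ \alpha\,(Pg'_r)^2,\end{aligned}\tag{6}$$

where the last step uses (3). Bounding a variance by a second moment, and using $(\bar g'_z)^2\le\sum_r\beta_r(P_{r,z}g'_r)^2$, we obtain

$$\begin{aligned}H(|c|,g')&\le\nu(c^2)+2\alpha\,\nu(|c|\bar g')+\alpha\sum_{r,z}\beta_r\nu_z\Big[\alpha(P_{r,z}g'_r)^2+\operatorname{Var}_{P_{r,z}}(g'_r)\Big]\\&\le\nu(c^2)+2\alpha\,\nu(c\bar g)+\alpha\sum_{r,z}\beta_r\nu_z\operatorname{Var}_{P_{r,z}}(g_r)\\&=H(c,g)-\alpha^2\operatorname{Var}_\nu(\bar g).\end{aligned}$$

The second line uses (5) and (6), and the third uses $\nu(c)=0$. By (4), $|c|^\top\nabla^2\Psi\,|c|\le c^\top\nabla^2\Psi\,c$. The left side minus the right side is $4\,\partial_i\partial_j\Psi/(\nu_i\nu_j)$. Hence $\partial_i\partial_j\Psi\le0$ everywhere.

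**Returning to sets.** Put $b_z=0$ on $L$ and regard $\Psi$ as a function of $(b_i,b_j)$. Integrating over $[-T,0]^2$ gives

$$\Psi(0,0)+\Psi(-T,-T)\le\Psi(0,-T)+\Psi(-T,0).$$

Let $T\to\infty$. The limits are infima over $T$, so they commute with the minimum over $f$. We get $Z(S)Z(L)\le Z(L+i)Z(L+j)$, and Lemma 6 completes the proof. □

**Lemma 8** (Two complementary documents). Let $B=2$ with equal weights, and let $\mu_r$ be uniform on two items $(r,\sigma)$, $\sigma=\pm1$. Suppose each candidate $z$ has costs

$$C[z,(r,\sigma)]=d_z-\lambda\sigma\eta_{z,r}.$$

Let $L$ contain $M$ candidates with $\eta_z=(u,u)$ and $M$ with $\eta_z=(-u,-u)$, all with the same $d_z$. Let $i,j$ have $\eta_i=(v,-v)=-\eta_j$ and $d_i=d_j$. If

$$\alpha\tanh^2v\,\cosh^2u>1,$$

then $F(j\mid L+i)>F(j\mid L)$ for all sufficiently large $M$.

*Proof.* Write $f_r[(r,\sigma)]=\sigma t_r$. Then

$$e^{h_z(f)}=e^{-d_z/a}\big[\cosh(\eta_{z,1}+t_1)\cosh(\eta_{z,2}+t_2)\big]^{\alpha/2}.$$

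The sums over $L$ and over $L+i+j$ are even and convex in $t$, so both are minimized at $t=0$. Put $\epsilon=e^{h_i(0)}/Z(L)$, which tends to 0 as $M\to\infty$. Then $Z(L+i+j)/Z(L)=1+2\epsilon$.

For $L+i$, use $t=(-s,s)$ with $s=\epsilon\tanh v\cosh^2u$. Since $\cosh(u-s)\cosh(u+s)=\cosh^2u+\sinh^2s$,

$$\begin{aligned}\frac{Z(L+i)}{Z(L)}&\le\Big(1+\frac{\sinh^2s}{\cosh^2u}\Big)^{\alpha/2}+\epsilon\Big(\frac{\cosh(v-s)}{\cosh v}\Big)^{\alpha}\\&=1+\epsilon-\tfrac{\alpha}{2}\epsilon^2\tanh^2v\cosh^2u+O(\epsilon^3).\end{aligned}$$

The same bound holds for $L+j$, using $-t$. The product of the two bounds is

$$1+2\epsilon+(1-\alpha\tanh^2v\cosh^2u)\epsilon^2+O(\epsilon^3),$$

which is less than $1+2\epsilon$ for small $\epsilon$. □

***Proof of Theorem 3(2) and (3).*** For (2), take $u=v=x/2$ and $d_z=\delta/2$ in Lemma 8. The specified costs lie in $\{0,\delta\}$. Complete them to a symmetric $\{0,\delta\}$-matrix with zero diagonal. The condition of the lemma becomes $\alpha\sinh^2(x/2)>1$, which is $\delta>\delta^*$.

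For (3), let $x^*=\delta^*/\lambda$, so that $x\ge x^*+3>4$. Choose $\varphi\in(0,\pi/2)$ with $\sin(\varphi/2)=\sqrt2/x$. On a circle of diameter $\delta$, place:

- the two halves of $L$ at angles $0$ and $\pi$;
- $i$ and $j$ at angles $\pi/2$ and $-\pi/2$;
- $(1,+)$ and $(2,+)$ at angles $\varphi$ and $-\varphi$, with each $(r,-)$ opposite $(r,+)$.

The chord lengths have the form required by Lemma 8, with

$$2u=x\big(\cos\tfrac\varphi2-\sin\tfrac\varphi2\big)=\sqrt{x^2-2}-\sqrt2\ge x-2\ge x^*+1,$$

$$2v=x\big(\sin(\tfrac\pi4+\tfrac\varphi2)-\sin(\tfrac\pi4-\tfrac\varphi2)\big)=2.$$

Hence $\tanh v\cosh u>e^{1/2}\tanh(1)\sinh(x^*/2)>\sinh(x^*/2)=\alpha^{-1/2}$.

Both violations are strict, and $F$ is continuous in the $\mu_r$. They therefore survive mixing each $\mu_r$ with a small amount of the uniform distribution. □

### C.3 LOWER BOUNDS ON THE RATIO

Fix disjoint nonempty sets $L$ and $A$.

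***Proof that $\gamma^*\ge e^{-\delta/a}$.*** Let $j\in A$ have the smallest gain, and write $Z(L+j)=(1+d)Z(L)$. Let $f$ attain $Z(L+j)$. Since $\sum_{z\in L}e^{h_z(f)}\ge Z(L)$, we have $e^{h_j(f)}\le dZ(L)$. Using the same $f$ on $L\cup A$, together with (2) and Bernoulli's inequality, gives

$$\frac{Z(L\cup A)}{Z(L)}\le1+d+(|A|-1)e^{\delta/a}d\le(1+d)^{|A|e^{\delta/a}}.$$

Taking logarithms proves (1) with $\gamma=e^{-\delta/a}$. □

For the bound $\Gamma/8$, we need to change the column sums of a plan cheaply while keeping its row sums.

**Lemma 9** (Rerouting). Let $\pi$ be a positive matrix of total mass 1 with column sums $\mu$, such that

$$\pi[z,y]\,\pi[z',y']\le e^{2x}\,\pi[z,y']\,\pi[z',y]\qquad\text{for all }z,z',y,y'.$$

For $j\in A$, let $m_j>0$ and let $q_j$ be a positive probability vector on the columns. Put $m=\sum_jm_j$ and $q=\sum_jm_jq_j/m$, and assume $mq\le\mu$. Let $t,n,K>0$ satisfy

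$$t\le\tfrac17,\qquad tn\le\tfrac16,\qquad K\ge\max\{n/e,\ \ln(2te^x/n)\}.$$

Then there are matrices $\xi_j$ with zero row sums and column sums $m_j(q-q_j)$ such that $\pi+t\xi_j\ge0$ and

$$\frac1t\sum_{j\in A}\mathrm{KL}(\pi+t\xi_j\,\|\,\pi)\le m\big(K+\tfrac32\big).$$

*Proof.* Define the probability matrices $\omega_j[z,y]=\pi[z,y]q_j[y]/\mu[y]$ and $\omega=\sum_jm_j\omega_j/m$. They satisfy $m_j\omega_j\le m\omega\le\pi$. Let $w$ be the row marginal of $\omega$, and set

$$\ell(z,y)=\frac{w[z]\,q[y]}{\omega[z,y]}.$$

Since $\omega$ is a column rescaling of $\pi$,

$$\mathbb E_\omega\ell=1,\qquad\ell(z,y')\,\ell(z',y)\le e^{2x}\,\ell(z,y)\,\ell(z',y').\tag{7}$$

Call an entry *wide* if $2t\ell\le1$ there, and *narrow* otherwise.

**Construction.** Draw $U=(z,y)\sim\omega_j$ and $U'=(z',y')\sim\omega$ independently. We move mass from column $y$ to column $y'$ within a single row:

$$(U^-,U^+)=\begin{cases}\big((z',y),(z',y')\big)&\text{if }(z',y)\text{ is wide},\\ \big((z,y),(z,y')\big)&\text{otherwise.}\end{cases}$$

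Let $\xi_j^\pm$ be $m_j$ times the law of $U^\pm$, and let $\xi_j=\xi_j^+-\xi_j^-$. This matrix has the required row and column sums.

After multiplication by $m_j$, the laws of $(z,y)$ and $(z',y')$ are each at most $\pi$. Likewise, those of $(z,y')$ and $(z',y)$ are each at most $m\,w\otimes q\le\ell\pi$. Therefore, entrywise,

$$t\xi_j^-/\pi\le t+\tfrac12\le\tfrac9{14},\qquad t\xi_j^+/\pi\le t+t\ell.\tag{8}$$

In particular, $\pi+t\xi_j\ge0$.

**Reducing the cost to one expectation.** Let $\psi(s)=(1+s)\ln(1+s)-s$, so that $\mathrm{KL}(\pi+t\xi_j\|\pi)=\sum\pi\,\psi(t\xi_j/\pi)$. For $s\ge0$ and $0\le s'<1$,

$$\psi(s-s')\le\psi(s)+\psi(-s')\le s\ln(1+s/2)+s'^2.$$

The first inequality holds because $\psi$ is nonnegative and increases away from 0. The second uses Jensen's inequality in $\psi(s)=\int_0^s\ln(1+u)\,du$, and $\ln(1-s')\le-s'$.

We also have $1+(t+t\ell)/2\le\frac{37}{28}\max\{1,2t\ell\}$. Applying (8) and summing over $j$ gives

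$$\frac1{tm}\sum_j\mathrm{KL}(\pi+t\xi_j\|\pi)\le\frac9{14}+\ln\frac{37}{28}+\mathbb E\ln_+\big(2t\ell(U^+)\big),\tag{9}$$

where $U,U'$ are now independent with the same law $\omega$.

**Bounding the expectation.** Let $\mathcal E$ be the event that both $(z,y')$ and $(z',y)$ are narrow. By construction,

$$\ln_+\big(2t\ell(U^+)\big)\le\ln_+\big(2t\ell(U')\big)+\mathbf 1_{\mathcal E}\ln\big(2t\ell(z,y')\big).$$

Since $\ln_+s\le s/e$, the first term has mean at most $2t/e$.

Exchanging $U$ and $U'$ preserves both their joint law and $\mathcal E$. Averaging over this exchange and applying (7),

$$\begin{aligned}\mathbb E\big[\mathbf 1_{\mathcal E}\ln(2t\ell(z,y'))\big]&\le\mathbb E\big[\mathbf 1_{\mathcal E}\ln(2te^x\ell(U))\big]\\&\le K\,\mathbb P(\mathcal E)+\mathbb E\ln_+\big(n\ell(U)\big).\end{aligned}\tag{10}$$

The entry $(z,y')$ has law $w\otimes q=\ell\omega$. Thus it is wide with probability $p:=\mathbb E[\ell(U);\,U\text{ wide}]$, and $\mathbb P(\mathcal E)\le1-p$.

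On wide entries, $\ln_+(n\ell)\le n\ell/e\le K\ell$. On narrow entries,

$$\ln_+(n\ell)\le\tfrac2e\sqrt{n\ell}\le\tfrac2e\sqrt{2tn}\;\ell\le\tfrac{2}{e\sqrt3}\,\ell.$$

So (10) is at most $K(1-p)+Kp+2/(e\sqrt3)$. Substituting in (9) proves the lemma, because

$$\frac9{14}+\ln\frac{37}{28}+\frac2{7e}+\frac2{e\sqrt3}<1.46.\qquad\square$$

We record one identity for use here and in C.4. Since $\theta=\kappa x$ and $1/\kappa=1+1/\alpha$,

$$\phi_0:=\frac1\alpha\ln\frac1\Gamma=\ln\frac{\Gamma e^x}{1+\theta}.\tag{11}$$

Also, $\kappa\le1/2$ gives $\theta/2\le\ln(1/\Gamma)\le\theta$. In particular, $\Gamma\le1$ and $\phi_0\ge\theta/2$.

***Proof that $\gamma^*\ge\Gamma/8$.*** Choose

$$\epsilon=\Gamma/8,\qquad t=\Gamma/7,\qquad n=1+\theta,\qquad K=\phi_0+\tfrac12.$$

These satisfy the numerical conditions of Lemma 9. Indeed, $(1+\theta)^{3/2}e^{-\theta}<7/6$ gives $tn\le1/6$, the bound $\phi_0\ge\theta/2$ gives $K\ge n/2$, and (11) gives $K\ge\ln(2te^x/n)$.

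Let $\pi^0$ and $\pi^1$ be the optimal solutions of Lemma 6 on $L$ and $L\cup A$. For $j\in A$, let $m_j$ be the mass of row $j$ in $\pi^1$, and put

$$m=\sum_jm_j,\qquad p_j=\frac{m_j}m,\qquad q_{r,j}=\frac{\pi^1_r[j,\cdot]}{m_j},\qquad q_r=\sum_jp_jq_{r,j}.$$

For each $r$, we have $mq_r\le\mu_r$, and $\pi_r^0$ satisfies the cross-ratio condition by (2). Lemma 9 therefore supplies matrices $\xi_{r,j}$. Write $\xi_j=(\xi_{r,j})_r$.

**A feasible solution on $L+j$.** Let $t_j=\epsilon/(1-\epsilon p_j)\le t$. On row $j$, use $\epsilon\pi^1_r[j,\cdot]$. On the rows of $L$, use

$$(1-\epsilon p_j)\,(\pi_r^0+t_j\xi_{r,j})+\epsilon p_j\,\pi_r^1|_L.$$

All entries are nonnegative, and the row sums do not depend on $r$. The column sums are

$$(1-\epsilon p_j)\mu_r+\epsilon m_j(q_r-q_{r,j})+\epsilon p_j(\mu_r-mq_r)+\epsilon m_jq_{r,j}=\mu_r.$$

**Its cost.** Row $j$ costs $\epsilon\Phi_{\{j\}}(\pi^1)+a\epsilon m_j\ln\epsilon$. By convexity of $\Phi_L$,

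$$-F(L+j)\le(1-\epsilon p_j)\Phi_L(\pi^0+t_j\xi_j)+\epsilon p_j\Phi_L(\pi^1)+\epsilon\Phi_{\{j\}}(\pi^1)+a\epsilon m_j\ln\epsilon.\tag{12}$$

Because $\xi_{r,j}$ has zero row sums,

$$\Phi_L(\pi^0+t_j\xi_j)=-F(L)+\sum_r\beta_r\Big[t_j\langle C+\lambda\ln\pi_r^0,\ \xi_{r,j}\rangle+\lambda\,\mathrm{KL}(\pi_r^0+t_j\xi_{r,j}\|\pi_r^0)\Big].$$

Substitute this in (12) and sum over $j$, noting that $(1-\epsilon p_j)t_j=\epsilon$.

The inner products cancel. Indeed, $\sum_j\xi_{r,j}$ has zero row and column sums, while $C+\lambda\ln\pi_r^0$ is a row function plus a column function by Lemma 6. By convexity, each KL term is at most $t_j/t$ times its value at $t$. Lemma 9 now gives

$$\sum_{j\in A}F(j\mid L)\ge\epsilon\big(F(L\cup A)-F(L)\big)+\epsilon m\Big[a\ln\frac1\epsilon-\lambda\big(K+\tfrac32\big)\Big].$$

By (11), the bracket equals $a\ln8-2\lambda>0$. This proves (1) with $\gamma=\Gamma/8$. □

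### C.4 MATCHING UPPER BOUNDS AND THE GREEDY GUARANTEE

**Lemma 10** (Latin square instance). For all integers $n,M\ge1$, there is an instance with costs in $\{0,\delta\}$, independent of $\lambda$ and $\tau$, and disjoint nonempty sets $L,A$ such that

$$F(L\cup A)-F(L)=a\ln(1+1/M).$$

Moreover, for every $\phi\ge0$, with $\zeta=\ln(1+ne^{\phi-x})$,

$$\frac1a\sum_{j\in A}F(j\mid L)\le\alpha\zeta+\frac1M\,e^{\alpha(1-1/n)(\zeta-\phi)}.\tag{13}$$

*Proof.* Take $n$ equally weighted rankers indexed by $r\in\mathbb Z_n$. Let $\mu_r$ be uniform on the items $(r,c)$, $c\in\mathbb Z_n$. Each candidate has a color for each ranker. Its cost to $(r,c)$ is 0 if its color for ranker $r$ is $c$, and $\delta$ otherwise. The remaining costs do not affect the sets considered, and can be chosen in $\{0,\delta\}$.

For each $c$, the set $L$ contains $M$ candidates whose color is $c$ for every ranker. The set $A$ contains one candidate for each $j\in\mathbb Z_n$, whose color for ranker $r$ is $j+r$.

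At $f=0$, all candidates have the same $h_z$. On both $L$ and $L\cup A$, every ranker sees each color equally often, so $f=0$ satisfies the first-order conditions. Hence $Z(L\cup A)/Z(L)=1+1/M$.

For $L+j$, use $f_r[(r,c)]=\phi/n-\phi\,\mathbf 1\{c=j+r\}$. Let $P_{r,z}$ be the conditional laws at $f=0$. We always have $P_{r,z}e^{f_r}\le e^{\phi/n}$. If $z$ has color $j+r$ for ranker $r$, we also have

$$P_{r,z}e^{f_r}\le e^{\phi/n}(e^{-\phi}+ne^{-x})=e^{\phi/n+\zeta-\phi}.$$

This case occurs for exactly one ranker when $z\in L$, and for all rankers when $z=j$. Therefore

$$h_z(f)-h_z(0)\le\alpha\zeta/n\quad(z\in L),\qquad h_j(f)-h_j(0)\le\alpha(\phi/n+\zeta-\phi).$$

It follows that

$$\frac{Z(L+j)}{Z(L)}\le e^{\alpha\zeta/n}\Big(1+\frac1{nM}\,e^{\alpha(1-1/n)(\zeta-\phi)}\Big).$$

Taking logarithms and summing over $j$ gives (13). □

***Proof of Theorem 4.*** Let $\lambda>0$. The lower bounds were proved in C.3. The upper bound is trivial if $\Gamma>1/8$, so assume $\Gamma\le1/8$.

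Apply Lemma 10 with $M=1$, $n=\lfloor1+\theta\rfloor$ and $\phi=\phi_0$. By (11), we have $\zeta\le\ln(1+\Gamma)$, $e^{-\alpha\phi}=\Gamma$ and $\alpha\phi\le\theta<n$. Hence

$$\gamma^*\le\frac{\Gamma+e(1+\Gamma)\Gamma}{\ln2}<8\Gamma.$$

Now let $\lambda=0$. On a fixed instance, a transport regularizer $\lambda'$ changes each $F(S)$ by at most $\lambda'(1+2\ln N)$. Inequality (1) with $\gamma=e^{-\delta/(\lambda'+\tau)}$ therefore passes to the limit $\lambda'\downarrow0$, giving $\gamma^*\ge e^{-\delta/\tau}$.

For the reverse inequality, take $\phi=x$ in (13) and pass to the same limit with $n,M$ fixed. Then $\alpha\zeta\to0$ and $\alpha\phi\to\delta/\tau$, so

$$\gamma^*(0,\tau,\delta)\le\frac{e^{-(1-1/n)\delta/\tau}}{M\ln(1+1/M)}.$$

Letting $M,n\to\infty$ gives $\gamma^*=e^{-\delta/\tau}$, which equals $\Gamma$ when $\lambda=0$. □

***Proof of Corollary 5.*** Theorems 3 and 4 give (1) with the stated $\gamma$. The function $F$ is monotone, since enlarging $S$ enlarges $\Delta_S$. Let $S^*$ be optimal, and for $1\le t<k$ apply (1) with $L=S_t$ and $A=S^*\setminus S_t$. Some item then has gain at least $(\gamma/k)(F_k^*-F(S_t))$. Each greedy step thus multiplies the remaining gap by at most $1-\gamma/k$. □
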